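\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{asmp}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\av}[1]{\big[\!\!\big[#1\big]\!\!\big]}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Nonlinear Kelvin--Voigt damping without friction]{Uniform stabilization of semilinear waves by nonlinear Kelvin--Voigt damping: removing the friction and passing the critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the defocusing wave equation in a bounded domain of $\R^n$ with a monotone nonlinear Kelvin--Voigt damping that grows linearly at infinity and acts near the whole boundary. We prove uniform energy decay with no unique continuation hypothesis, and with no frictional damping when the Kelvin--Voigt coefficient is comparable to the square of a Lipschitz function. If the source $f$ has growth of order at most $n/(n-2)$, the constants are uniform on bounded sets of data. If $f'$ is bounded below and $f$ satisfies the Ambrosetti--Rabinowitz condition, they are independent of the data, and the growth may be arbitrary for $n\le3$ and of any order below $(n+1)/(n-3)$ for $n\ge4$. In this second case the estimate holds for a weak solution that we construct and for every solution with $f(u)\in L^1_{\rm loc}L^2$. This extends a theorem of Ammari, Cavalcanti and Mansouri. The proof combines a multiplier regularized at the scale of the damping coefficient with a nonlinear Carleman estimate for time averages.
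\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Description of the problem}
Let $\Omega\subset\R^n$, $n\ge1$, be a smooth bounded domain. We are interested in the decay of the energy for
\begin{equation}\label{P}
\left\{\begin{array}{ll}
\partial_t^2u-\Delta u-\dv\big(a(x)g(\nabla\partial_tu)\big)+\eta(x)\partial_tu+f(u)=0&\text{in }\Omega\times(0,\infty),\\
u=0&\text{on }\partial\Omega\times(0,\infty),\\
u(0)=u_0,\quad\partial_tu(0)=u_1&\text{in }\Omega.
\end{array}\right.
\end{equation}
With $F(s)=\int_0^sf$, this energy is
\[
E_u(t)=\int_\Omega\Big(\frac12|\partial_tu|^2+\frac12|\nabla u|^2+F(u)\Big)dx .
\]
The data always have finite energy: $(u_0,u_1)\in\HH:=H^1_0(\Omega)\times L^2(\Omega)$ and $F(u_0)\in L^1(\Omega)$. The following three assumptions are in force throughout.

\begin{asmp}\label{Af}
The function $f$ is locally Lipschitz, $sf(s)\ge0$ on $\R$, and one of the following holds.
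\begin{itemize}
\item[(F1)] $|f'(s)|\le k_0(1+|s|)^{p-1}$, where $p\ge1$ and $(n-2)p\le n$.
\item[(F2)] $f'\ge-k_0$, and there are $\theta>2$ and $s_0>0$ such that $sf(s)\ge\theta F(s)>0$ for $|s|\ge s_0$. If $n\ge4$, we also require
\[
|f'(s)|\le k_0(1+|s|)^{q-1}\quad\text{for some }q<\frac{n+1}{n-3}.
\]
\end{itemize}
\end{asmp}

For $n\le3$, (F2) allows every power $|s|^{q-1}s$ with $q>1$, as well as $\sinh s$ and $se^{s^2}$. For $n\ge4$ it allows the energy-critical power and an interval of supercritical ones, since $\frac{n+1}{n-3}>\frac{n+2}{n-2}$.

\begin{asmp}\label{Ag}
The map $g:\R^n\to\R^n$ is continuous and monotone, $g(0)=0$, $g(\xi)\cdot\xi>0$ for $\xi\ne0$, and $|\xi|^2+|g(\xi)|^2\le Cg(\xi)\cdot\xi$ for $|\xi|\ge1$.
\end{asmp}

\begin{asmp}\label{Aa}
The coefficients $a,\eta\in L^\infty(\Omega)$ are nonnegative. There is an open set $\Omega_a\subset\Omega$ such that $1/a\in L^\infty_{\rm loc}(\Omega_a)$ and $a=0$ a.e.\ outside $\Omega_a$. There are a compact set $K$ and an open set $U$ with $K\subset U\subset\Omega$, and a Lipschitz function $\rho\ge0$ on $\R^n$, such that
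\begin{gather}
\int_{\Omega\setminus K}v^2\,dx\le C\int_\Omega\big(a|\nabla v|^2+\eta v^2\big)dx\quad\text{for all }v\in H^1_0(\Omega),\label{D1}\\
C^{-1}\rho^2\le a\le C\rho^2\quad\text{a.e.\ in }U.\label{D2}
\end{gather}
\end{asmp}

There are two main examples.

(A) \emph{No friction.} Let $\eta=0$ and let $a$ be comparable to $\rho^2$ in $\Omega$, with $\rho>0$ on $\partial\Omega$. Take $U=\Omega$. Then \eqref{D1} is Poincar\'e's inequality in a collar of $\partial\Omega$. This covers every $a\in C^1(\overline\Omega)$ that is positive on $\partial\Omega$ and satisfies $|\nabla a|\le C\sqrt a$. It also covers every measurable $a$ comparable to $\dist(x,A)^\alpha$, where $\alpha\ge2$ and $A\subset\Omega$ is any compact set.

(B) \emph{Friction at the interface.} This is the configuration of \cite{ACM}. Here $a$ vanishes on a compact set $A\subset\Omega$, is continuous and positive on $\overline\Omega\setminus A$, and may jump across $\partial A$. The friction satisfies $\eta\ge\eta_0>0$ in the $\varepsilon$-neighborhood $\mathcal O_\varepsilon$ of $\partial A$. (Positivity of $a$ on $\partial\Omega$ is implicit in \cite{ACM}, where the dissipation is used to control $\partial_tu$ up to the boundary.) Take $K=A\setminus\mathcal O_\varepsilon$, $U=\operatorname{int}A$ and $\rho=0$. To get \eqref{D1}, apply Poincar\'e's inequality to $\chi v$, where $\chi=0$ near $A$ and $\chi=1$ outside $A\cup\mathcal O_\varepsilon$.

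\subsection{Previous results and methodology}
For a frictional damping near the boundary, Zuazua \cite{Zu} proved exponential decay when $p\le n/(n-2)$, using the unique continuation theorem of Ruiz \cite{Ru}. His rate is independent of the data for superlinear sources and for a class of globally Lipschitz ones. Dehman, Lebeau and Zuazua \cite{DLZ} reached the energy-subcritical range for bounded sets of data, and Joly and Laurent \cite{JL} treated analytic subcritical sources under the geometric control condition. Aloui, Ibrahim and Nakanishi \cite{AIN} constructed decaying weak solutions of the damped Klein--Gordon equation with arbitrary growth, in $\R^n$ and outside a star-shaped obstacle. They note that their dispersive argument seems hard to use in a bounded domain.

For a linear Kelvin--Voigt damping and $f=0$, the answer depends on the regularity of $a$. A jump can destroy exponential decay, as shown by Liu and Liu \cite{LL} for a string and by Burq and Sun \cite{BS1} in higher dimension. So \eqref{D2} cannot simply be omitted. Exponential decay was proved by Liu and Rao \cite{LR} for smooth coefficients under structural conditions, and by Burq and Sun \cite{BS2} under $|\nabla a|\le C\sqrt a$ and geometric control. The combination with a friction is studied in \cite{CCT}, and a localized nonlinear strong damping was considered by Tebou \cite{Te}.

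Two preprints treat a source together with a \emph{linear} Kelvin--Voigt damping. In \cite{Ast}, exponential decay is stated for subcritical sources. In \cite{CC}, it is stated for the quintic equation in dimension three, and the global continuation of strong solutions is tied to a conjecture formulated there. Neither result is used below.

The closest work is that of Ammari, Cavalcanti and Mansouri \cite[Theorem 3.1]{ACM}. They obtain uniform decay for \eqref{P} in configuration (B), for diagonal $g$, for $f\in C^2$ with $p<n/(n-2)$ and $F\le sf$, and for bounded sets of data. They assume a unique continuation property. Theorem \ref{main} below gives a decay law of the same form,
\[
E_u(t)\le S\Big(\frac t{T_0}-1\Big),\qquad t\ge T_0,
\]
where $S$ solves a differential equation determined by $g$. It contains their theorem and improves it as follows.
\begin{enumerate}
\item The friction is removed in configuration (A).
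\item Critical and supercritical sources satisfying (F2) are allowed.
\item Under (F2), and for globally Lipschitz $f$, the constants do not depend on the size of the data. Proposition \ref{sharp} shows that this fails for some sources admitted in \cite{ACM}.
\item No unique continuation property is assumed.
\end{enumerate}
Under (F1) the solution is unique. Under (F2) we do not prove uniqueness. The estimate then concerns the weak solutions that we construct and all solutions with $f(u)\in L^1_{\rm loc}L^2$. As in \cite{ACM}, the damping acts near the whole boundary.

\medskip
The first difficulty is that the multiplier $m\cdot\nabla u$ cannot be paired with the Kelvin--Voigt term. We replace it by
\[
\varphi=m\cdot\nabla(I-\beta\,m\cdot\nabla)^{-1}u,\qquad\beta\approx\kappa a,\quad\kappa\ll1 .
\]
The error in the kinetic term is then controlled by the dissipation. The error in the elastic term has a sign and absorbs the Kelvin--Voigt term. By convexity, the error in the source has the same sign, whatever the growth of $f$. The length scale $a(x)$ also appears in the resolvent analysis of \cite{BS2}.

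The second difficulty is unique continuation, since $f'(u)$ has little integrability. We average over long time intervals and apply a Carleman estimate to the difference between $u$ and its mean. The large values of $u$ contribute a positive term, as in Levine's concavity method \cite{Le} and in the nonlinear Carleman estimates of Alexakis and Shao \cite{AS}. This term has to absorb their interaction with the mean, which we control by a Morawetz estimate \cite{Mo}. For $n\ge4$ the mean is not known to be bounded, and we iterate the Carleman estimate on thinner and thinner shells. The exponent $(n+1)/(n-3)$ comes from this part of the proof.

Section 2 constructs the solutions. Section 3 contains the decay theorem and its proof. The classical tools are stated in the appendix. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

\section{Well-posedness of the problem}
Set $Bv=-\dv(a\,g(\nabla v))+\eta v$, $Q=\Omega\times(0,T)$ and $L^2_a=L^2(\Omega_a\times(0,T),a\,dx\,dt)$. For $e\in L^1(Q)$, a \emph{weak solution} of
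\begin{equation}\label{forced}
\partial_t^2y-\Delta y+B\partial_ty=e
\end{equation}
is a distributional solution such that $(y,\partial_ty):[0,T]\to\HH$ is weakly continuous and $\nabla\partial_ty\in L^2_a$. Its dissipation is
\[
\DD_y(t)=\int_0^t\!\!\int_\Omega\big(a\,g(\nabla\partial_ty)\cdot\nabla\partial_ty+\eta|\partial_ty|^2\big).
\]
A weak solution of \eqref{P} takes the given data and solves \eqref{forced} with $e=-f(u)\in L^1(Q)$ for every $T$. We call it \emph{mild} if $f(u)\in L^1(0,T;L^2)$ for every $T$.

\begin{lemma}\label{lin}
For $e\in L^1(0,T;L^2)$ and data in $\HH$, equation \eqref{forced} has a unique weak solution. The pair $(y,\partial_ty)\in C([0,T];\HH)$ is a Lipschitz function of $e$ and the data, and
\begin{equation}\label{en0}
\tfrac12\|(y,\partial_ty)(t)\|_\HH^2+\DD_y(t)=\tfrac12\|(y,\partial_ty)(0)\|_\HH^2+\int_0^t\!\!\int_\Omega e\,\partial_ty .
\end{equation}
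Moreover, there are solutions $y^i\in W^{1,\infty}(0,T;H_0^1)\cap W^{2,\infty}(0,T;L^2)$, with right-hand sides $e^i\to e$ in $L^1(0,T;L^2)$, such that $(y^i,\partial_ty^i)\to(y,\partial_ty)$ in $C([0,T];\HH)$ and $\DD_{y^i}(t)\to\DD_y(t)$.
\end{lemma}

\begin{proof}
As in \cite[Section 2]{ACM}, the operator $\mathcal A(y,v)=(-v,-\Delta y+Bv)$ is maximal monotone in $\HH$, because $I-\Delta+B:H_0^1\to H^{-1}$ is monotone, continuous and coercive. Its domain is dense: for each $v\in H^1_0$, the admissible $y$ form a translate of $H^2\cap H^1_0$. Theorem \ref{Tmono} gives the regular solutions $y^i$, their limit $y$ and the Lipschitz dependence.

Let $\xi^i=\nabla\partial_ty^i$. By \eqref{en0} for $y^i$, the integrals $\int_0^t\!\int a\,g(\xi^i)\cdot\xi^i$ have a limit $I$. Along a subsequence, $\xi^i\rightharpoonup\nabla\partial_ty$ and $g(\xi^i)\rightharpoonup G$ in $L^2_a$. The energy identity for $y^i-y^l$ gives $\int_0^t\!\int a(g(\xi^i)-g(\xi^l))\cdot(\xi^i-\xi^l)\to0$. Letting $l\to\infty$ and then $i\to\infty$, we find $I=\int_0^t\!\int aG\cdot\nabla\partial_ty$. Minty's argument yields $G=g(\nabla\partial_ty)$, and \eqref{en0} follows.

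For uniqueness, extend the difference of two weak solutions by zero to $t<0$, mollify it in time, and test its equation with the mollified velocity. In the limit, the monotonicity of $g$ shows that its energy vanishes.
\end{proof}

A mild solution satisfies $u(x,\cdot)\in H^1(0,T)$ for a.e.\ $x$, and $f(u)\partial_tu\in L^1(Q)$. Hence \eqref{en0} gives
\begin{equation}\label{en}
E_u(t)+\DD_u(t)=E_u(0).
\end{equation}

Under (F2) we truncate the source, following Strauss \cite{St}, and keep the truncation superlinear as in \cite{AIN}. Decrease $\theta>2$ so that $(n-2)(\theta-1)\le n$. For large $N$ put
\[
f_N(s)=f(s)\quad(|s|\le N),\qquad f_N(s)=f(\pm N)\big(|s|/N\big)^{\theta-1}\quad(\pm s>N),
\]
and $F_N(s)=\int_0^sf_N$. Each $f_N$ satisfies (F1). The quotient $F(s)/|s|^\theta$ is nondecreasing in $|s|\ge s_0$ on each half-line, so $\theta-1\le q$ if $n\ge4$. Also, $sf_N-\theta F_N$ is constant for $\pm s\ge N$. Thus the $f_N$ satisfy (F2) with common constants, and they are uniformly Lipschitz on bounded intervals.

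We also have $|f_N|\le C|f|$. Indeed $f(N)/N\to\infty$, so $f\ge f(N)/2$ on $[N,2N]$. For $s\ge2N$ this gives
\[
sf(s)\ge F(2N)(s/2N)^\theta\ge\tfrac12Nf(N)(s/2N)^\theta .
\]
Negative $s$ are treated in the same way.

\begin{thm}\label{exist}
Under {\rm(F1)}, problem \eqref{P} has a unique weak solution, and it is mild. Under {\rm(F2)}, let $u_N$ be the solution with source $f_N$ and the same data, and let $E_N$ be its energy. Then a subsequence of $(u_N)$ converges to a weak solution $u$ of \eqref{P}, and
\begin{equation}\label{lsc}
E_N(0)\to E_u(0),\qquad E_u(t)\le\liminf E_N(t)\quad\text{for all }t\ge0 .
\end{equation}
\end{thm}

We call any such $u$ a \emph{limit solution}.

\begin{proof}
Under (F1), $f:H_0^1\to L^2$ is Lipschitz on bounded sets. Lemma \ref{lin}, the contraction principle and \eqref{en} give the result. Assume (F2) from now on.

\emph{Step 1: compactness.} Dominated convergence gives $E_N(0)\to E_u(0)$. By \eqref{en}, along a subsequence and for every $T$, we have $u_N\to u$ in $C([0,T];L^2)$, a.e., and weakly-$*$ in the energy space. We also have $\nabla\partial_tu_N\rightharpoonup\nabla\partial_tu$ and $G_N:=g(\nabla\partial_tu_N)\rightharpoonup G$ in $L^2_a$. Testing the equation with $u_N$ bounds $\int_Qu_Nf_N(u_N)$. So $f_N(u_N)$ is equi-integrable and converges to $f(u)$ in $L^1(Q)$. The equation then shows that $\partial_tu_N(t)\rightharpoonup\partial_tu(t)$ for each $t$, and \eqref{lsc} follows from Fatou's lemma.

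It remains to prove $G=g(\nabla\partial_tu)$. No energy identity is available for $u$, so we work locally in $\Omega_a$ and discard sets of small measure.

\emph{Step 2: a local inequality.} Fix $\chi\in C_c^\infty(\Omega_a)$ and set
\[
z_N=\nabla(u_N-u),\quad\sigma_N=z_N+a(G_N-G),\quad y_N=\chi\partial_t(u_N-u),\quad\tau_N=\chi\sigma_N-\nabla y_N .
\]
By Theorem \ref{Tcomp}(a), $\partial_t(u_N-u)\to0$ in $L^2(0,T;L^2_{\rm loc}(\Omega_a))$. In $\R^n\times(0,T)$ we have $y_N(0)=0$ and
\[
\partial_ty_N-\Delta y_N=\dv\tau_N-\big(\nabla\chi\cdot\sigma_N+\eta y_N\big)-\chi\big(f_N(u_N)-f(u)\big).
\]
The last two terms have fixed compact support. One tends to zero weakly in $L^2$, the other strongly in $L^1$. The gradient of the heat kernel is integrable on $\R^n\times(0,T)$, so convolution with it is bounded on $L^1$ and locally compact on $L^2$. With $\mathcal T$ as in Theorem \ref{Theat}, it follows that $\nabla y_N-\mathcal T\tau_N\to0$ in $L^1(Q)$.

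By Theorem \ref{Tcomp}(b), we may assume that $(|\tau_N|^2+|\nabla y_N|^2+|z_N|^2)1_{Q_N}$ is equi-integrable for some sets $Q_N\subset Q$ with $|Q\setminus Q_N|\to0$. Since $\tau_N1_{Q\setminus Q_N}\to0$ in $L^{3/2}$, the difference $\nabla y_N-\mathcal T(\tau_N1_{Q_N})$ tends to zero in measure on $Q$. Use \eqref{heat} for $\tau_N1_{Q_N}$ on the set where this difference is at most $\epsilon$, and equi-integrability on the rest of $Q_N$. As $\epsilon$ is arbitrary,
\[
\|2\nabla y_N+\tau_N\|_{L^2(Q_N)}\le\|\tau_N\|_{L^2(Q_N)}+o(1).
\]
After squaring, this reads $\limsup\int_{Q_N}\chi\sigma_N\cdot\nabla y_N\le0$. Since $\nabla y_N-\chi\partial_tz_N\to0$ in $L^2$, we obtain
\begin{equation}\label{bite}
\limsup\int_{Q_N}\chi^2\big(z_N+a(G_N-G)\big)\cdot\partial_tz_N\le0 .
\end{equation}

\emph{Step 3: identification of $G$.} The projection $\pi_L$ onto the ball of radius $L$ in $\R^n$ is the gradient of a nonnegative function vanishing at $0$. As $z_N(0)=0$, we have $\int_Q\chi^2\pi_L(z_N)\cdot\partial_tz_N\ge0$. The contribution of $Q\setminus Q_N$ is $O(L|Q\setminus Q_N|^{1/2})$. Moreover $\|z_N-\pi_Lz_N\|_{L^2(Q_N)}\to0$ as $L\to\infty$, uniformly in $N$. Hence $\liminf\int_{Q_N}\chi^2z_N\cdot\partial_tz_N\ge0$, and \eqref{bite} gives
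\[
\limsup\int_{Q_N}\chi^2a(G_N-G)\cdot\partial_tz_N\le0 .
\]
For $\xi\in L^2(Q)^n$, expand $\int_{Q_N}\chi^2a(G_N-g(\xi))\cdot(\nabla\partial_tu_N-\xi)\ge0$ and pass to the limit. This gives $\int_Q\chi^2a(G-g(\xi))\cdot(\nabla\partial_tu-\xi)\ge0$. Take $\xi=\nabla\partial_tu-s\zeta$ on $\supp\chi$, with $\zeta$ arbitrary, and let $s\downarrow0$. We get $G=g(\nabla\partial_tu)$ where $\chi\neq0$.
\end{proof}

\section{Uniform decay for problem \eqref{P}}
We describe the rate in the manner of Lasiecka and Tataru \cite{LT}. Fix a continuous, concave, strictly increasing function $h$ on $[0,\infty)$ such that
\begin{equation}\label{h}
h(0)=0,\qquad h(s)\ge s,\qquad|\xi|^2+|g(\xi)|^2\le h\big(g(\xi)\cdot\xi\big)\quad(\xi\in\R^n).
\end{equation}
It exists because $\sup\{|\xi|^2+|g(\xi)|^2:g(\xi)\cdot\xi\le s\}$ is $O(1+s)$ and tends to zero with $s$. For the diagonal feedbacks of \cite{ACM} one can take $h(s)=C(s+\sum_ih_i(s))$, with the functions $h_i$ of that paper.

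\begin{thm}\label{main}
Let Assumptions \ref{Af}--\ref{Aa} hold and let $0<R<\infty$. If {\rm(F2)} holds, or if {\rm(F1)} holds with $p=1$, the value $R=\infty$ is also allowed. There are $T_0,C_0>0$ such that every mild solution and every limit solution of \eqref{P} with $E_u(0)\le R$ satisfies
\begin{equation}\label{decay}
E_u(t)\le S\Big(\frac t{T_0}-1\Big)\quad\text{for all }t\ge T_0,
\end{equation}
where $S'+h^{-1}(S/C_0)=0$ and $S(0)=E_u(0)$. In particular $E_u(t)\to0$.
\end{thm}

If the last inequality of Assumption \ref{Ag} holds for all $\xi$, we can take $h$ linear, and \eqref{decay} becomes $E_u(t)\le Ce^{-ct}E_u(0)$. If $g(\xi)=|\xi|^{r-1}\xi$ near $0$, with $r>1$, it gives $E_u(t)=O(t^{-2/(r-1)})$.

Fix $R$ as in the theorem, with $R=\infty$ under (F2). An \emph{admissible solution} is a mild solution with $E_u(0)\le R$ whose source is $f$ or, under (F2), one of the $f_N$. All constants below are uniform over these sources, which we still denote by $f$. The theorem rests on the following observability inequality.

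\begin{lemma}\label{obs}
There are $T_0,C_0>0$ such that $E_u(0)\le C_0h(\DD_u(T_0))$ for every admissible solution.
\end{lemma}

We use the averages
\[
\langle y\rangle=\frac1T\int_0^Ty\,dt,\qquad\av{y}=\int_\Omega\langle y\rangle\,dx .
\]
For $T\ge1$, the solutions of Lemma \ref{lin} satisfy
\begin{equation}\label{jensen}
\av{a|\nabla\partial_ty|^2+a|g(\nabla\partial_ty)|^2+(\eta+1_{\Omega\setminus K})|\partial_ty|^2}\le Ch(\DD_y(T)).
\end{equation}
This follows from \eqref{h}, from Jensen's inequality for the measure $a\,dx\,dt$, and from \eqref{D1} applied to the approximations $y^i$.

Before proving Lemma \ref{obs}, we show that the momentum identity of the undamped equation survives up to small errors. For a vector field $m$, put
\[
p_m(y)=Dm\,\nabla y\cdot\nabla y+\tfrac12\dv m\,\big(|\partial_ty|^2-|\nabla y|^2\big).
\]

\begin{lemma}\label{mom}
Let $m\in C_c^\infty(U;\R^n)$. There are $C,\kappa_0>0$ such that, for all admissible $u$, all $T\ge1$ and all $\kappa\in(0,\kappa_0]$,
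\[
\Big|\av{p_m(u)-F(u)\dv m}\Big|\le C\Big(\kappa+\frac1T\Big)E_u(0)+\frac C\kappa\,h(\DD_u(T)).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the regularization.} For $0<\varepsilon\le\kappa$ let $\beta=\kappa\rho^2+\varepsilon$. With constants independent of $\varepsilon$ and $\kappa$, we have in $U$
\[
\beta+|\nabla\beta|\le C\kappa,\qquad|\nabla\beta|^2\le C\kappa\beta,\qquad C^{-1}\kappa a\le\beta\le Ca+\varepsilon .
\]
The field $\beta m$ is $C\kappa$-Lipschitz. Its flow $\Phi_s$, $s\ge0$, is the identity outside $\supp m$ and is bi-Lipschitz with constant $e^{C\kappa s}$. It also satisfies $\beta\le e^{C\kappa s}\beta\circ\Phi_s$, because $|\frac d{ds}\beta(\Phi_s)|\le C\kappa\beta(\Phi_s)$. Define
\[
Jy=\int_0^\infty e^{-s}\,y\circ\Phi_s\,ds .
\]
For small $\kappa_0$, a change of variables shows that $J$ is uniformly bounded on $L^1$, $L^2$ and $H^1_0$. For $y\in H^1_0$,
\begin{equation}\label{J}
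\int_U\beta|\nabla Jy|^2\le C\int_U\beta|\nabla y|^2,\qquad Jy-y=\beta\,m\cdot\nabla Jy .
\end{equation}
The inequality comes from the same change of variables. The identity is obtained by differentiating $(Jy)\circ\Phi_s$ at $s=0$.

\emph{Step 2: the wave and damping terms.} Let $y$ be one of the regular solutions of Lemma \ref{lin}. Put $v=Jy$ and $\varphi=m\cdot\nabla v$. Since $\varphi=(v-y)/\beta$, it belongs to $W^{1,\infty}(0,T;H^1_0)$ and can be used as a test function in \eqref{forced}. Write $Y=\|(y,\partial_ty)\|_\HH$ and $X^2=\int_\Omega\beta|\nabla\varphi|^2$.

From $y=v-\beta\varphi$ we get
\[
-\int_\Omega\partial_ty\,\partial_t\varphi=\frac12\int_\Omega\dv m\,|\partial_tv|^2+\int_\Omega\beta|\partial_t\varphi|^2 .
\]
We have $\big||\partial_tv|^2-|\partial_ty|^2\big|\le\beta(|\partial_t\varphi|^2+|\partial_tv|^2+|\partial_ty|^2)$. Applying \eqref{J} to $\partial_ty$, we find
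\[
-\int_\Omega\partial_ty\,\partial_t\varphi\le\frac12\int_\Omega\dv m\,|\partial_ty|^2+C\kappa Y^2+C\int_\Omega(a+\varepsilon)|\nabla\partial_ty|^2 .
\]

Next, Theorem \ref{Tell}(a), applied to the components of $\nabla v$, gives
\[
\int_\Omega\nabla y\cdot\nabla\varphi=\int_\Omega\Big(Dm\nabla v\cdot\nabla v-\frac12\dv m|\nabla v|^2\Big)-X^2-\int_\Omega\varphi\nabla\beta\cdot\nabla\varphi .
\]
The last integral is $O(\sqrt\kappa XY)$. Furthermore,
\begin{equation}\label{vy}
\|\nabla(v-y)\|=\|\nabla(\beta\varphi)\|\le C\sqrt\kappa X+C\kappa Y .
\end{equation}
So $v$ can be replaced by $y$ in the first integral on the right, at the cost of $C\sqrt\kappa XY+C\kappa Y^2$. Finally,
\[
\Big|\int_\Omega\big(a\,g(\nabla\partial_ty)\cdot\nabla\varphi+\eta\,\partial_ty\,\varphi\big)\Big|\le\frac{CX}{\sqrt\kappa}\|\sqrt a\,g(\nabla\partial_ty)\|+CY\|\sqrt\eta\,\partial_ty\| .
\]
Add these estimates and absorb the terms linear in $X$ into $-X^2/2$. By \eqref{vy} and \eqref{jensen},
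\begin{multline}\label{oneside}
\av{e\,m\cdot\nabla Jy}+\frac c\kappa\av{|\nabla(Jy-y)|^2}\le\av{p_m(y)}+C\Big(\kappa+\frac1T\Big)\sup_tY^2\\
+\frac C\kappa h(\DD_y(T))+C\varepsilon\av{|\nabla\partial_ty|^2}.
\end{multline}

\emph{Step 3: the source.} Write $f=f_1+f_2$, with $f_2=0$ under (F1) and $f_1(s)=-k_0s$ under (F2). Let $F_1,F_2$ be the primitives vanishing at $0$. Then $F_2\ge0$ is convex and $\|f_1(u)\|^2+\int_\Omega F_2(u)\le CE_u(0)$. Fix a time at which $f(u)\in L^2$. By Young's inequality,
\[
\int_\Omega f_1(u)\,m\cdot\nabla Ju\le-\int_\Omega F_1(u)\dv m+\frac c\kappa\|\nabla(Ju-u)\|^2+C\kappa E_u(0).
\]
For $w\in H^1_0$, two applications of \eqref{J} give
\[
\int_\Omega\frac{Jw-w}\beta=-\int_\Omega Jw\,\dv m=-\int_\Omega w\dv m+\int_\Omega Jw\,\dv(\beta m\dv m).
\]
This extends to $w\in L^1$ by density, and the last term is $O(\kappa\|w\|_{L^1})$. Take $w=F_2(u)$. Convexity gives $f_2(u)(Ju-u)\le Jw-w$, and so
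\[
\int_\Omega f_2(u)\,m\cdot\nabla Ju\le-\int_\Omega F_2(u)\dv m+C\kappa E_u(0).
\]

Now apply \eqref{oneside} to the approximations $y^i$ of $u$, for which $e^i\to-f(u)$. Choose $\varepsilon=\varepsilon_i$ so that the last term tends to zero. The operators $J$ are uniformly bounded on $H^1_0$, so replacing $(y^i,e^i)$ by $(u,-f(u))$ changes the other terms by $o(1)$. The two source estimates are uniform in $\varepsilon$. They yield
\[
-\av{p_m(u)-F(u)\dv m}\le C\Big(\kappa+\frac1T\Big)E_u(0)+\frac C\kappa h(\DD_u(T)).
\]
The same inequality for $-m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{obs}]
Suppose the lemma is false. Then there are admissible solutions $u_k$ with
\[
\sigma_k^2:=E_{u_k}(0)>k^4h(\DD_{u_k}(k)).
\]
Averages of quantities indexed by $k$ are taken with $T=k$. We extract subsequences without comment.

\medskip\emph{Step 1: normalization.} Let $v_k=u_k/\sigma_k$ and $f^k(s)=f(\sigma_ks)/\sigma_k$, where $f$ is the source of $u_k$. Let $F^k(s)=\int_0^sf^k$. By \eqref{en} and \eqref{jensen}, $(v_k,\partial_tv_k)$ is uniformly bounded in $\HH$, and
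\begin{equation}\label{one}
\av{\tfrac12|\partial_tv_k|^2+\tfrac12|\nabla v_k|^2+F^k(v_k)}\to1,\qquad\av{1_{\Omega\setminus K}|\partial_tv_k|^2}\le Ck^{-4}.
\end{equation}
Let $\zeta_k\in C([0,k];H_0^1)\cap C^1([0,k];L^2)$ be uniformly bounded in $H^1_0$, and test the equation with $\zeta_k$. The endpoint terms are $O(1/k)$, and the damping terms tend to zero by \eqref{jensen}. Thus
\begin{equation}\label{test}
\av{-\partial_tv_k\partial_t\zeta_k+\nabla v_k\cdot\nabla\zeta_k+f^k(v_k)\zeta_k}\to0 .
\end{equation}
In particular $\av{v_kf^k(v_k)}\le C$. Define
\[
L_my=m\cdot\nabla y+\tfrac12y\dv m,\qquad\QQ_m(y)=\int_\Omega\Big(Dm\nabla y\cdot\nabla y-\frac14y^2\Delta\dv m\Big).
\]
For smooth $y$ we have $\QQ_m(y)=-\int\Delta y\,L_my$ if $m$ or $y$ has compact support. Apply Lemma \ref{mom} with $\kappa=1/k$, and add \eqref{test} with $\zeta_k=\frac12v_k\dv m$. For every $m\in C_c^\infty(U;\R^n)$ we obtain
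\begin{equation}\label{vir}
\langle\QQ_m(v_k)\rangle+\av{\big(\tfrac12v_kf^k(v_k)-F^k(v_k)\big)\dv m}\to0 .
\end{equation}
Set $\delta=\frac12-\frac1\theta$, where $\theta=3$ under (F1).

\medskip\emph{Step 2: it suffices to prove $\av{v_k^2}\to0$.} Assume this convergence. Under (F1) it implies $\av{F^k(v_k)}\to0$, because $\|f^k(sv_k)\|\le C$ for $0\le s\le1$. Under (F2) we have $F^k(s)\le sf^k(s)/\theta+Cs^2$. In both cases
\[
\av{\big(F^k(v_k)-v_kf^k(v_k)/\theta\big)_+}\to0 .
\]
Take $\zeta_k=bv_k$ in \eqref{test}, with $b\ge0$ smooth and zero on $K$. This gives $\av{b(|\nabla v_k|^2+v_kf^k(v_k))}\to0$. Then \eqref{vir}, with $m(x)=x$ near $K$, gives $\av{|\nabla v_k|^2+n\delta v_kf^k(v_k)}\to0$. Finally, $\zeta_k=v_k$ gives $\av{|\partial_tv_k|^2}\to0$. This contradicts \eqref{one}.

If (F2) holds and $\sigma_k\to\infty$, then $\int_\Omega|u_k|^\theta\le C(1+\sigma_k^2)$. So $v_k\to0$ in $L^\theta$ uniformly in time, and we are done. Two cases remain.
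\begin{itemize}
\item[(i)] (F1) holds; or (F2) holds with $\sigma_k\to0$; or (F2) holds with $n=1$ and $\sigma_k$ bounded.
\item[(ii)] (F2) holds, $n\ge2$ and $\sigma_k\to\sigma\in(0,\infty)$.
\end{itemize}
In both, the $f^k$ are uniformly Lipschitz on bounded intervals, and we may assume that they converge locally uniformly to some $f^\infty$.

\medskip\emph{Step 3: the mean and the fluctuation.} Let $\langle v_k\rangle\rightharpoonup\bar v$ in $H^1_0$, and put $w_k=v_k-\bar v$. Define finite measures on $\overline\Omega$ by the weak-$*$ limits
\[
\langle w_k^2\rangle\rightharpoonup H,\qquad\langle v_kf^k(v_k)\rangle\rightharpoonup P,\qquad\langle|f^k(v_k)|\rangle\rightharpoonup\nu .
\]
By \eqref{one} and the Poincar\'e--Wirtinger inequality on $(0,k)$, we have $\av{1_{\Omega\setminus K}w_k^2}\to0$. So $Z:=\supp H$ is contained in $K$.

By \eqref{test}, $\Delta\bar v=\lim\langle f^k(v_k)\rangle$ in distributions. After rescaling time to $(0,1)$, the functions $f^k(v_k)$ are equi-integrable, because $|f^k(s)|\le C_L+sf^k(s)/L$ for every $L$. Vitali's theorem gives $\Delta\bar v=f^\infty(\bar v)\in L^1_{\rm loc}$ in $\Omega\setminus Z$. By Theorem \ref{Tell}(b),
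\begin{equation}\label{sub}
|\bar v|\text{ is subharmonic, hence locally bounded, in }\Omega\setminus Z .
\end{equation}
If $Z=\emptyset$, then $\bar v=0$ and $\av{v_k^2}\to0$, as required. We therefore assume $Z\ne\emptyset$. Place the origin outside $\overline\Omega$, and let $r_*=\max_Z|x|$. We will reach a contradiction by showing that $H$ vanishes near the sphere $|x|=r_*$.

\medskip\emph{Step 4: splitting the source.} Let $\chi_0$ be smooth, even and nondecreasing on $\R_+$, with $\chi_0=0$ on $[0,1]$ and $\chi_0=1$ on $[2,\infty)$. Given a level $M_k$, put
\[
F^k_\sharp(s)=\chi_0(s/M_k)F^k(s),\qquad f^k_\sharp=(F^k_\sharp)',\qquad f_\flat^k=f^k-f^k_\sharp .
\]
Write $f^k_\flat(v_k)-f^k_\flat(\bar v)=V_kw_k$, with $V_k=0$ where $w_k=0$.

In case (i), take $M_k=\infty$ if (F1) holds or $n=1$, and $M_k=s_0/\sigma_k$ otherwise. Then $M_k\to\infty$, $\|f^k_\flat(v_k)\|\le C$, and by Sobolev's inequality
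\begin{equation}\label{Vi}
\|V_k(t)z\|\le C\|\nabla z\|\quad\text{for }z\in H^1_0 .
\end{equation}
In case (ii), take a large constant $M_k=M\ge s_0/\sigma_k$, to be chosen later. The $f^k_\flat$ have a common Lipschitz constant $A_M$, and
\begin{equation}\label{Vii}
|V_k|\le A_M,\qquad|f_\flat^k|\le2MA_M,\qquad A_M\le CM^{q-1}\ \text{ if }n\ge4 .
\end{equation}
In both cases
\[
0\le\theta F^k_\sharp\le sf^k_\sharp\le Csf^k,\qquad|f^k_\sharp|\le sf^k_\sharp/M_k .
\]

Let $\langle f^k_\flat(v_k)\rangle\rightharpoonup j$ in $L^2$, and let $\langle f^k_\sharp(v_k)\rangle\rightharpoonup\mu$ and $\langle v_kf^k_\sharp(v_k)\rangle\rightharpoonup P_\sharp$ as measures. Then
\[
\Delta\bar v=j+\mu,\qquad P_\sharp\le CP,\qquad|\mu|\le C\nu .
\]
Moreover $\mu=0$ in case (i), and $|\mu|\le P_\sharp/M$ in case (ii).

Let $0\le b\in C_c^\infty(\Omega\setminus Z)$, and suppose that $|\bar v|\le M_k/2$ on $\supp b$ for large $k$. In case (i) this is automatic, by \eqref{sub}. Then $w_kf^k_\sharp(v_k)\ge\frac12v_kf^k_\sharp(v_k)$ on $\supp b$. Take $\zeta_k=bw_k$ in \eqref{test}. Since $\langle w_k\rangle\rightharpoonup0$ in $H^1_0$ and $\av{1_{\supp b}w_k^2}\to0$, we get
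\[
\av{b\big(|\nabla w_k|^2+\tfrac12v_kf^k_\sharp(v_k)\big)}\le\av{b|\partial_tv_k|^2}+o(1).
\]
By \eqref{one}, it follows that
\begin{equation}\label{outer}
\av{b\big(|\nabla w_k|^2+v_kf^k_\sharp(v_k)\big)}\to0\quad\text{if in addition }\supp b\cap K=\emptyset .
\end{equation}

We now insert $v_k=\bar v+w_k$ in \eqref{vir}. The part $f^k_\flat$ contributes $\av{f^k_\flat(v_k)L_mv_k}$. The terms linear in $w_k$ disappear, because $\langle w_k\rangle\rightharpoonup0$ in $H_0^1$ and $f^k_\flat(\bar v)$ is relatively compact in $L^2$ (by Ascoli's theorem and dominated convergence). Let $\Pi_k=\frac12v_kf^k_\sharp(v_k)-F^k_\sharp(v_k)$, which lies between $\delta v_kf^k_\sharp(v_k)$ and $\frac12v_kf^k_\sharp(v_k)$. We obtain
\begin{equation}\label{rel}
\langle\QQ_m(w_k)\rangle+\av{V_kw_kL_mw_k}+\av{\Pi_k\dv m}\to I_m,
\end{equation}
where
\begin{equation}\label{Im}
I_m=-\QQ_m(\bar v)-\int_\Omega jL_m\bar v=\lim_{\epsilon\to0}\int_\Omega(\omega_\epsilon*\mu)\,L_m(\omega_\epsilon*\bar v).
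\end{equation}
Here $\omega_\epsilon\ge0$ is a radial mollifier supported in $B(0,\epsilon)$. In case (i), $I_m=0$.

\medskip\emph{Step 5: potential bounds in case (ii).} Fix open sets with $K\subset U_1\Subset U_0\Subset U$; they are used in both cases in Step 6. Let $\Gamma$ be the positive Newtonian kernel if $n\ge3$, and $\Gamma(x)=\frac1{2\pi}\log(d_0/|x|)$ with $d_0=3\operatorname{diam}\Omega$ if $n=2$. Let $\Gamma_\ell$ be the minimum of $\Gamma$ and its value on $|x|=\ell$. The Green function of $\Omega$ is at most $\Gamma$, so $|\bar v|\le\Gamma*\nu$. For $x\in U_0$ and small $\ell$ this gives
\begin{equation}\label{mean}
\ell^{-n}\int_{B(x,\ell)}|\bar v|\le C\,\Gamma_\ell*\nu(x).
\end{equation}

Let $\psi(x)=|x|$ if $n\ge3$, and $\psi(x)=\frac{|x|^2}{8\pi}(1+\log(d_0/|x|))$ if $n=2$. Then $\psi$ is convex near $0$. Its Laplacian is $(n-1)/|x|$ or $\Gamma$, respectively, and is superharmonic. For $y\in U_0$, use \eqref{vir} with $m=\chi\nabla(\omega_\epsilon*\psi)(\cdot-y)$, where $\chi\in C_c^\infty(U)$ equals $1$ near $\overline{U_0}$. Outside a ball of small fixed radius about $y$, $m$ is bounded in $C^3$ uniformly in $y$ and $\epsilon$. Inside this ball, the integrand of $\QQ_m$ is nonnegative, and $\frac12sf^k-F^k\ge\delta sf^k-C$. Letting $k\to\infty$ and then $\epsilon\to0$, we obtain the Morawetz bound
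\[
\sup_{y\in U_0}\int\Delta\psi(x-y)\,dP(x)<\infty .
\]
Since $\nu\le C\,dx+P$, it follows that
\begin{equation}\label{low}
\Gamma*\nu\le C\ \text{ in }U_0\qquad(n=2,3).
\end{equation}

For $n\ge4$ it gives $P(\overline B(y,s))\le Cs$. Since $|f^k(s)|\le C+C(sf^k(s))^{q/(q+1)}$, H\"older's inequality yields $\nu(B(y,s))\le Cs^{(q+n)/(q+1)}$. We may increase $q$ so that $(n-3)q>2$. Summing over dyadic radii,
\begin{equation}\label{high}
\Gamma_\ell*\nu\le C\ell^{-\gamma}\ \text{ in }U_0,\qquad0<\gamma:=\frac{(n-3)q-2}{q+1}<\frac2{q-1}\qquad(n\ge4).
\end{equation}
The last inequality is equivalent to $(n-3)q<n+1$.

\medskip\emph{Step 6: a Carleman estimate near the sphere $|x|=r_*$.} We claim that there are $\epsilon_0,c,C>0$ with the following property. Let
\[
0<\tau\le d\le\epsilon_0,\qquad r_*-d\le r\le r_*-\tau,\qquad\lambda\ge e^3/\tau,\qquad\ell=1/\lambda .
\]
In case (ii), assume also that $M\ge1/\epsilon_0$ and that
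\begin{itemize}
\item[(a)] $|\bar v(x)|\le M/2$ for $x\in U_0$ with $\dist(x,Z)\ge d$;
\item[(b)] $A_M^2\le\epsilon_0\lambda^3/d$;
\item[(c)] $\Gamma_\ell*\nu\le\epsilon_0M$ in $U_0\cap\{|x|\ge r+\tau/4\}\cap\{\dist(x,Z)\le2d\}$.
\end{itemize}
Then
\begin{equation}\label{claim}
(H+P_\sharp)\big(U_0\cap\{|x|\ge r+\tau\}\big)\le C\lambda^3e^{-c\lambda\tau}.
\end{equation}

In this step the constants are independent of $d,\tau,r,\lambda$ and $M$. We take $\epsilon_0$ so small that the $4d$-neighborhood of $K$ lies in $U_1$. Define
\[
\Psi(s)=\lambda d\,e^{(s-r_*)/d},\qquad m_0=x\,e^{2\Psi(|x|)},\qquad W=\dv m_0=(n+2|x|\Psi')e^{2\Psi}.
\]

\emph{The quadratic terms.} Let $y\in H_0^1$ be supported in $\{|x|\ge r_*-d\}$, and put $z=e^\Psi y$ and $\Lambda z=x\cdot\nabla z+\frac n2z$. For smooth $y$,
\[
L_{m_0}y=e^\Psi\Lambda z,\qquad-e^\Psi\Delta y=-\Delta z+\frac{2\Psi'}{|x|}\Lambda z-\Theta(|x|)z,
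\]
where $\Theta(s)=\Psi'^2-\Psi''+\Psi'/s$. By integration by parts and density,
\[
\QQ_{m_0}(y)=\int_\Omega\Big(|\nabla z|^2+\frac{2\Psi'}{|x|}|\Lambda z|^2+\frac12|x|\Theta'z^2\Big).
\]
For $s\ge r_*-d$ we have $\Psi'\ge\lambda/e\ge1/d$ and $s\ge d$, so $\Theta'\ge\Psi'^2/d$. Hence
\[
\QQ_{m_0}(y)\ge\|\nabla z\|^2+c\lambda\|\Lambda z\|^2+c\lambda^2d^{-1}\|z\|^2 .
\]
The term $\int V_kyL_{m_0}y=\int V_kz\Lambda z$ is absorbed for small $\epsilon_0$, by \eqref{Vi} in case (i) and by (b) in case (ii). Thus
\begin{equation}\label{carl}
\QQ_{m_0}(y)+\int_\Omega V_kyL_{m_0}y\ge c\int_\Omega e^{2\Psi}y^2 .
\end{equation}

\emph{The cutoff.} Fix $\chi_1\in C_c^\infty(U_0)$ with $0\le\chi_1\le1$ and $\chi_1=1$ on $U_1$. Let $\chi_2$ be a radial cutoff that vanishes for $|x|\le r+\tau/3$ and equals $1$ for $|x|\ge r+\tau/2$, with derivatives of order $i\le3$ bounded by $C\tau^{-i}$. Put $\chi=\chi_1\chi_2$ and $m=\chi m_0$. By (a) and \eqref{outer}, $P_\sharp=0$ in $U_0\setminus U_1$, and $w_k\to0$ in the averaged $H^1$ norm on $\supp\nabla\chi_1$.

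In the first two terms of \eqref{rel}, replace $(m,w_k)$ by $(m_0,\chi w_k)$. The error on $\supp\nabla\chi_1$ tends to zero. The error on $\supp\nabla\chi_2$ is at most $C\mathcal E$, where
\[
\mathcal E=\lambda^3e^{2\Psi(r+\tau/2)} .
\]
Here we used $A_M\le\lambda^2$ in case (ii). In the third term, $\dv m=W$ on $U_1\cap\{|x|>r+\tau/2\}$, and $|\dv m|+W\le C\mathcal E$ on $\{|x|\le r+\tau/2\}\cap U_0$. So \eqref{rel} and \eqref{carl} give
\begin{equation}\label{pre}
c\int\chi^2e^{2\Psi}dH+\delta\int_{U_0}W\,dP_\sharp\le C\mathcal E+|I_m| .
\end{equation}
Since $\Psi(r+\tau)-\Psi(r+\tau/2)\ge c\lambda\tau$, the claim follows once we prove, in case (ii), that
\begin{equation}\label{absorb}
|I_m|\le\frac\delta2\int_{U_0}W\,dP_\sharp .
\end{equation}

\emph{The interaction with the mean.} By Vitali's theorem, as in Step 3, and by (a), $\mu$ vanishes in $U_0\cap\{\dist(x,Z)>d\}$. So only a small neighborhood of the compact set
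\[
\Sigma=\{x\in\supp m:\dist(x,Z)\le d\}
\]
matters in \eqref{Im}. Since $10\ell\le d$, the $10\ell$-neighborhood of $\Sigma$ lies in $U_1\cap\{||x|-r_*|\le2d\}$. There $\Psi'$ is comparable to $\lambda$, we have $\lambda|m|+|Dm|\le CW$, and $W$ changes by a bounded factor over distances of order $\ell$.

The radial kernel $k_\ell=\Gamma-\omega_\ell*\Gamma$ is supported in $\overline B(0,\ell)$. It satisfies
\[
|k_\ell|+|x||\nabla k_\ell|\le C\Gamma\ \text{ on its support},\qquad\|k_\ell\|_{L^1}+\ell\|\nabla k_\ell\|_{L^1}\le C\ell^2 .
\]
Near $\Sigma$ we have
\[
\bar v=v^*-k_\ell*\mu,\qquad v^*=\omega_\ell*\bar v-k_\ell*j\in C^1 .
\]
Condition (b) implies $\ell^2A_M\le\sqrt{\epsilon_0}$. With \eqref{mean}, (c) and \eqref{Vii}, this gives $|v^*|+\ell|\nabla v^*|\le C\sqrt{\epsilon_0}M$ on $\Sigma$. As $|\mu|\le P_\sharp/M$, the contribution of $v^*$ to \eqref{Im} is at most $C\sqrt{\epsilon_0}\int_{U_0}W\,dP_\sharp$.

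For the other part we symmetrize, as is done for the vorticity equation in \cite{Sch}. With $\mu^\epsilon=\omega_\epsilon*\mu$, the oddness of $\nabla k_\ell$ gives
\[
\int\mu^\epsilon\,m\cdot\nabla k_\ell*\mu^\epsilon=\frac12\iint\big(m(x)-m(y)\big)\cdot\nabla k_\ell(x-y)\,\mu^\epsilon(x)\mu^\epsilon(y)\,dx\,dy .
\]
Since $\omega_\epsilon*\omega_\epsilon*\Gamma\le\Gamma$, the contribution of $k_\ell*\mu$ to \eqref{Im} is bounded by a constant times
\[
\mathcal J=\iint_{\dist(x,\Sigma)<2\ell,\ |x-y|<2\ell}W(x)\Gamma(x-y)\,d|\mu|(x)\,d|\mu|(y).
\]
If $n\le3$, \eqref{low} gives $\mathcal J\le CM^{-1}\int_{U_0}W\,dP_\sharp$.

If $n\ge4$, we have $|f^k_\sharp|\le C(sf^k_\sharp)^{q/(q+1)}$. So $\mu$ is a function. For a closed ball $B_\xi$ of center $\xi\in U_0$ and radius $2s$, H\"older's inequality and $P_\sharp(B_\xi)\le Cs$ give
\[
|\mu|(B_\xi)^2\le CP_\sharp(B_\xi)^{\frac{2q}{q+1}}s^{\frac{2n}{q+1}}\le Cs^{\frac{q-1+2n}{q+1}}P_\sharp(B_\xi).
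\]
For $s\le2\ell$, the part of $\mathcal J$ where $s/2\le|x-y|<s$ is therefore at most
\[
Cs^{2-2n}\int_{\dist(\xi,\Sigma)<4\ell}W(\xi)|\mu|(B_\xi)^2\,d\xi\le Cs^{\frac{n+1-(n-3)q}{q+1}}\int_{U_0}W\,dP_\sharp .
\]
The exponent is positive, so we can sum over dyadic $s\le2\ell\le\epsilon_0$. In every dimension, \eqref{absorb} holds for small $\epsilon_0$. This proves \eqref{claim}.

\medskip\emph{Step 7: conclusion.} In case (i), and in case (ii) with $n\le3$, take $d=\epsilon_0$, $r=r_*-d$ and $\tau=d/2$. In the latter case, \eqref{low} shows that (a) and (c) hold for one large $M$ and all $\lambda$, and (b) holds for large $\lambda$. Letting $\lambda\to\infty$ in \eqref{claim} gives $H(\{|x|\ge r_*-d/2\})=0$. This contradicts the definition of $r_*$.

Consider case (ii) with $n\ge4$. By \eqref{high} we can fix $\alpha,\iota>0$ with $\gamma(1+\iota)<\alpha<2/(q-1)$. For $i\ge0$ set
\[
\tau_i=2^{-i-2}d,\quad r_0=r_*-d,\quad r_{i+1}=r_i+\tau_i,\quad\lambda_i=4^id^{-1-\iota},\quad M^{(i)}=\tau_i^{-\alpha}.
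\]
Then $r_i\uparrow r_*-d/2$ and $\lambda_i\tau_i=2^{i-2}d^{-\iota}$. We show by induction that Step 6 applies to $(\tau_i,r_i,\lambda_i,M^{(i)})$ for all $i$, provided that $d$ is small. The smallness required will not depend on $i$. By a diagonal extraction, the limits of Step 4 exist at all these levels. Let $P_\sharp^{(i)}$ be the measure at level $M^{(i)}$.

By \eqref{sub}, \eqref{mean} and \eqref{high}, $|\bar v|\le Cd^{-\gamma}$ at the points of $U_0$ at distance at least $d$ from $Z$. This gives (a). By \eqref{Vii}, $A_{M^{(i)}}^2\le C16^id^{-4}$, while $\lambda_i^3/d=64^id^{-4-3\iota}$. This gives (b). For $i=0$, (c) follows from \eqref{high}, because $\gamma(1+\iota)<\alpha$.

Let $i\ge1$, and let $x$ be a point of the set in (c). The ball $B(x,\tau_i/4)$ lies in $U_0\cap\{|y|\ge r_i\}$. Outside this ball we use \eqref{high}. Inside it we use
\[
\nu\le C\big(M^{(i-1)}\big)^q\,dy+P_\sharp^{(i-1)}
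\]
and \eqref{claim} at stage $i-1$. The result is
\[
\Gamma_{1/\lambda_i}*\nu(x)\le C\tau_i^{-\gamma}+CM^{(i)}\tau_i^{2-\alpha(q-1)}+C\lambda_i^{n+1}\exp\big(-c2^id^{-\iota}\big).
\]
Each term is at most $\epsilon_0M^{(i)}/3$ for small $d$, uniformly in $i$. This proves (c) and closes the induction.

Hence $H(\{|x|\ge r_*-d/2\})\le C\lambda_i^3e^{-c\lambda_i\tau_i}\to0$, which is again a contradiction. The proof of Lemma \ref{obs} is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $u$ be admissible, and put $e_i=E_u(iT_0)$ and $\mathcal R(s)=h^{-1}(s/C_0)$. Lemma \ref{obs} for the time translates of $u$, together with \eqref{en}, gives $e_i-e_{i+1}\ge\mathcal R(e_i)$. Since $\mathcal R$ is increasing,
\[
\int_{e_{i+1}}^{e_i}\frac{ds}{\mathcal R(s)}\ge1\quad\text{as long as }e_{i+1}>0 .
\]
On the other hand $\int_{S(i)}^{e_0}ds/\mathcal R(s)=i$. Therefore $e_i\le S(i)$. For $iT_0\le t<(i+1)T_0$ with $i\ge1$, we get $E_u(t)\le S(i)\le S(t/T_0-1)$.

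The function $\mathcal R$ is increasing and convex on $[0,\infty)$, hence locally Lipschitz, and it vanishes only at $0$. So $S(t)\to0$, and $S$ depends continuously on $S(0)$. For a limit solution, apply the estimate to $u_N$ and use \eqref{lsc}.
\end{proof}

We end by showing that $R=\infty$ cannot be allowed under (F1) alone, nor with $\theta=2$ in (F2).

\begin{prp}\label{sharp}
Suppose that $a=\eta=0$ on a nonempty open set $O\subset\Omega$. There is a smooth nondecreasing $f$ that satisfies $sf\ge2F$ and $|f^{(i)}(s)|\le C_\epsilon(1+|s|)^{1+\epsilon-i}$ for $i=0,1,2$ and all $\epsilon>0$, and there are solutions $u_k$ with $E_{u_k}(0)\to\infty$, such that $E_{u_k}(T)/E_{u_k}(0)\to1$ for every $T$. For this source, \eqref{decay} fails with $R=\infty$.
\end{prp}

\begin{proof}
Let $s_1=2$, $\sigma_k=k^3s_k$ and $s_{k+1}=\sigma_k^3$. With $\chi_0$ as in Step 4, put
\[
f(s)=s\sum_{k\ge1}(2k-1)\chi_0(s/s_k).
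\]
The sum is nondecreasing in $|s|$ and the $s_k$ grow doubly exponentially, which gives the stated properties. Note that $f(s)=k^2s$ for $2s_k\le|s|\le s_{k+1}$.

Take $\zeta\in C_c^\infty(O)$ with $\|\zeta\|=1$, and let $u_k$ have data $(0,\sigma_k\zeta)$. Then $E_{u_k}(0)=\sigma_k^2/2$. The damping does not act on $y_k=\sigma_kk^{-1}\zeta\sin kt$. So $z_k=u_k-y_k$ has zero data and solves
\[
\partial_t^2z_k-\Delta z_k+B\partial_tz_k+k^2z_k=\Delta y_k+k^2u_k-f(u_k).
\]
We have $|k^2s-f(s)|\le2k^2s_k+Cs_{k+1}^{-\epsilon}|s|^{1+2\epsilon}$. For small $\epsilon$, Sobolev's inequality bounds the $L^2$ norm of the right-hand side by $C(\sigma_k/k+\sigma_k^{1-\epsilon})$. Since $\|\partial_tz_k\|\le2\sigma_k$, \eqref{en0} gives $\DD_{u_k}(T)=\DD_{z_k}(T)=o(\sigma_k^2)$. The first assertion follows from \eqref{en}.

Finally, $h^{-1}(s)\ge cs$ for large $s$. So \eqref{decay} with $R=\infty$ would imply $E_u(2T_0)\le(1-c')E_u(0)$ for large energies, with $c'>0$.
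\end{proof}

\section{Appendix: Functional Analysis Background}
We state here the classical results used above.

\begin{thm}[\cite{Br}, Chapter III]\label{Tmono}
Let $\mathcal A$ be maximal monotone in a Hilbert space $\HH$. For $Y_0\in D(\mathcal A)$ and $e\in W^{1,1}(0,T;\HH)$, the problem $Y'+\mathcal AY=e$, $Y(0)=Y_0$, has a unique Lipschitz solution with values in $D(\mathcal A)$. Two such solutions satisfy
\[
\sup_t\|Y-\tilde Y\|_\HH\le\|Y_0-\tilde Y_0\|_\HH+\|e-\tilde e\|_{L^1(0,T;\HH)} .
\]
\end{thm}

\begin{thm}\label{Tcomp}
{\rm(a)} {\rm(\cite{Si}).} Let $X_0\subset X_1\subset X_2$ be Banach spaces, the first embedding being compact. A sequence bounded in $L^2(0,T;X_0)$, with time derivatives bounded in $L^1(0,T;X_2)$, is relatively compact in $L^2(0,T;X_1)$.

{\rm(b)} {\rm(Subsequence splitting, \cite[Section 5.2]{AK}).} A bounded sequence in $L^1(Q)$ has a subsequence $(b_N)$ for which there are sets $Q_N$ with $|Q\setminus Q_N|\to0$ and $(b_N1_{Q_N})$ equi-integrable.
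\end{thm}

\begin{thm}[\cite{LSU}, Chapter IV]\label{Theat}
Let $\mathcal T\tau=\nabla y$, where $\partial_ty-\Delta y=\dv\tau$ in $\R^n\times(0,T)$ and $y(0)=0$. Then $\mathcal T$ is bounded on $L^r(\R^n\times(0,T))^n$ for $1<r<\infty$.
\end{thm}

For $r=2$, the energy identity gives $\iint(|\nabla y|^2+\tau\cdot\nabla y)\le0$, that is,
\begin{equation}\label{heat}
\|2\mathcal T\tau+\tau\|_{L^2}\le\|\tau\|_{L^2}.
\end{equation}

\begin{thm}\label{Tell}
{\rm(a)} {\rm(A consequence of Friedrichs' commutator lemma, see \cite[Lemma II.1]{DL}).} If $m\in C_c^\infty(\Omega;\R^n)$ and $\xi,\ m\cdot\nabla\xi\in L^2(\Omega)$, then $\int\xi\,m\cdot\nabla\xi=-\frac12\int\xi^2\dv m$.

{\rm(b)} {\rm(\cite{Ka}).} If $v$ and $\Delta v$ are locally integrable, then $\Delta|v|\ge\operatorname{sgn}(v)\Delta v$ in distributions.
\end{thm}

\end{document}
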